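# Quantifying Feature-based Data Inferability from a Sampled Dataset: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic inferability of a user–feature dataset is the best Top-$K$ accuracy with which a model that knows the dataset can identify a user from $k$ randomly drawn features. We study when it can be estimated from a snapshot that keeps each user–feature relationship independently with a known probability $p$. The list size $K$ is fixed, and errors are measured in the worst case over datasets with $n$ users.

First, we consider arbitrary datasets in which each user's total activity is known. For fixed $k$, consistent estimation is possible exactly when $p^k\log n\to\infty$. For fixed $p<1$, it is possible only up to $k=\Theta(\log\log n)$.

Then we show that this barrier disappears when each user's activity is spread over many features, in the sense that its collision probability is at most $1/d$. Our estimator, which is not known to be computationally efficient, has error $O\big((k^2\log(nd)/d)^{p/4}\big)$.

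Finally, we determine the thresholds when $d=n^{\Theta(1)}$. For any fixed $\gamma>0$ and $k\le d^{1/2-\gamma}$, consistent estimation is possible exactly when $p\log n\to\infty$. For $k\ge d^{1/2+\gamma}$ and $p$ bounded away from 1, no estimator is asymptotically better than a constant guess.

## I. Introduction

Network traffic attribution, web search linkage and data de-anonymization share one structure. Each user is associated with features, such as visited domains, locations or rated movies. A model receives a few features of an unknown user and returns a short list of candidates [1]–[3]. When a model reaches some accuracy, one wants to know how much of the remaining error is due to the data.

Ji et al. [1] called this the Feature-based Data Inferability (FDI) problem. They gave sufficient conditions for a fraction $\delta$ of the users to be Top-$K$ inferable. They modeled the available data as a sample that keeps each user–feature relationship with probability $p$. They also proposed an evaluation tool that would report the inherent inferability of a dataset, as a benchmark for all inference systems.

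Such a tool would see only the sample. Does the sample determine the inferability of the complete data? The obstacle is that users are identified by combinations of features. A combination of $k$ features survives with probability $p^k$, so a user can look unique only because the competitors have been sampled away. Existing work extrapolates re-identification risk with fitted curves or generative models [4], [5]. We determine when extrapolation is possible without a model. For a fixed list size $K$, our contributions are as follows.

- For arbitrary datasets with known user totals, we show that the obstacle is real. At fixed $k$, with $p$ bounded away from 1, the optimal error is $n^{-\Theta(p^k)}$ up to constant factors. At any fixed $p<1$, estimation fails beyond $k=\Theta(\log\log n)$ (Theorems 1 and 3).

- Our main result removes the obstacle for users whose activity is spread over at least $d$ features. The error is then $O\big((k^2\log(nd)/d)^{p/4}\big)$, however the features of different users overlap (Theorem 2). The exponent no longer depends on $k$. The estimator needs no user totals, but it involves a search that we do not know how to perform efficiently.

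- We prove that both thresholds of this result are right when $d=n^{\Theta(1)}$. The critical sampling rate is of order $1/\log n$, and the critical number of known features is $d^{1/2+o(1)}$ when $p$ is a constant below 1 (Theorems 4 and 5, Corollary 1).

Section II formalizes the problem. Section III gives the estimators, and Section IV gives the lower bounds. Section V discusses limitations, Section VI reviews related work, and Section VII concludes.

## II. Problem Formalization

### A. Motivation Examples

An auditor holds a sample of the user–domain relationships of an enterprise. The auditor asks how often $k$ web requests would reveal their author to someone who holds the full logs.

Similarly, an analyst holds incomplete mobility traces. The analyst asks how often four spatio-temporal points would identify a person in the complete traces, a question studied on complete data in [3].

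In both cases, the attacker to be assessed has more data than the assessor.

### B. Problem Formalization and Models

A *dataset* is a nonnegative $n\times N$ matrix $W$, with $n\ge2$ users and any finite number $N$ of features. The entry $W_i(f)$ is the weight of the relationship between user $i$ and feature $f$. The *total* $s_i=\sum_f W_i(f)$ is positive, and we put $P_i(f)=W_i(f)/s_i$. A dataset is *binary* if its entries are 0 or 1.

We write $W(f),P(f)\in\mathbb R_+^n$ for columns. Vectors are multiplied coordinatewise, and $\mathrm{top}_K(x)$ is the sum of the $K$ largest entries of $x$.

A *target record* consists of $k$ independent draws from $P_i$, where the user $i$ is uniformly random. An inference model sees one record and lists $K$ users. The best model lists the $K$ users of largest likelihood.

**Definition 1 (Intrinsic inferability).** The accuracy of the best model is
$$\delta(W)=\frac1n\sum_{f_1,\dots,f_k}\mathrm{top}_K\big(P(f_1)\cdots P(f_k)\big).$$

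No amount of training takes a model that treats records separately above $\delta(W)$. For $K=1$, this is the optimal random-user accuracy of [6]. The experiments in [1] form the target by sampling relationships a second time. We use $k$ draws so that the record length is a separate parameter.

A *snapshot* $\widehat W$ keeps each entry of $W$ independently with probability $p\in(0,1)$ and replaces it by zero otherwise. A deleted relationship looks the same as an absent one. We put $\widehat P_i(f)=\widehat W_i(f)/s_i$.

**Definition 2 (Spread).** For an integer $d\ge1$, user $i$ is *$d$-spread* if $\sum_f P_i(f)^2\le1/d$.

In a binary dataset, this means that the user has at least $d$ features. Every user is 1-spread.

**Definition 3 (Optimal error).** Let
$$\mathcal R_d=\inf_{\hat\delta}\ \sup_W\ \mathbb E\,|\hat\delta-\delta(W)|.$$
The supremum is over datasets of $n$ users, all $d$-spread. The estimator $\hat\delta$ sees the snapshot, the totals, and $k,K,p,d$.

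Thus $\mathcal R_1$ concerns arbitrary datasets, and the constant guess $1/2$ gives $\mathcal R_d\le1/2$. Estimation is *consistent* if $\mathcal R_d\to0$ as $n\to\infty$.

Throughout, $K$ is fixed and logarithms are natural. The positive constants $c,C$ depend only on $K$ unless stated otherwise.

## III. FDI Quantification from a Snapshot

### A. Preliminary

For a bounded function $g$ on $\{0,1,2,\dots\}$ with $g(0)=0$, and for $x\in\mathbb R_+^n$, define
$$I_g(x)=\int_0^\infty g\big(\#\{i:x_i>t\}\big)\,dt.$$
This is positively homogeneous in $x$. For $\varphi(y)=\min(K,y)$, we have $I_\varphi=\mathrm{top}_K$. Hence
$$|I_g(x)-\mathrm{top}_K(x)|\le\|g-\varphi\|_\infty\|x\|_1. \tag{1}$$

The integrands for $x$ and $x'$ differ only when $t$ lies between $x_i$ and $x_i'$ for some $i$. Therefore
$$|I_g(x)-I_g(x')|\le2\|g\|_\infty\min\Big\{\|x-x'\|_1,\ \max_{i:\,x_i\ne x_i'}\max(x_i,x_i')\Big\}. \tag{2}$$

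Let $T_\alpha g(y)=\mathbb E\,g(\mathrm{Bin}(y,\alpha))$, so that $\|T_\alpha g\|_\infty\le\|g\|_\infty$. If $\hat x$ keeps each entry of $x$ independently with probability $\alpha$, then
$$\mathbb E\,I_g(\hat x)=I_{T_\alpha g}(x). \tag{3}$$

We therefore want a small $g$ with $T_\alpha g\approx\varphi$. The next lemma uses the duality and interpolation argument developed for population recovery [14], [15].

**Lemma 1.** *For all $\alpha,\varepsilon\in(0,1]$, there is a bounded $g$ with $g(0)=0$ and*
$$\|T_\alpha g-\varphi\|_\infty+\varepsilon\|g\|_\infty\le C\varepsilon^{\alpha/2}.$$

*Proof.* Let $\psi(y)=(K-y)_+$. The operator $T_\alpha$ preserves the space $c_0$ of sequences tending to zero. By the Hahn–Banach theorem,
$$\inf_{g\in c_0}\big(\|T_\alpha g-\psi\|_\infty+\varepsilon\|g\|_\infty\big)=\sup\Big\{\sum_y\sigma(y)\psi(y):\ \|\sigma\|_1\le1,\ \|T_\alpha^*\sigma\|_1\le\varepsilon\Big\}.$$

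For a feasible $\sigma$, put $F(z)=\sum_y\sigma(y)z^y$. Then $|F|\le1$ on the unit disc. The generating function of $T_\alpha^*\sigma$ is $F(1-\alpha+\alpha z)$, so $|F|\le\varepsilon$ on the disc with center $1-\alpha$ and radius $\alpha$.

The map $\omega=(1+z)/(1-z)$ sends these discs to the half-planes $\mathrm{Re}\,\omega\ge0$ and $\mathrm{Re}\,\omega\ge(1-\alpha)/\alpha$. The three-lines theorem gives
$$|F(z)|\le\varepsilon^{\min(1,\ \alpha\,\mathrm{Re}\,\omega)}.$$
On $|z|=1/3$ we have $\mathrm{Re}\,\omega\ge1/2$. Cauchy's estimate then gives $|\sigma(y)|\le3^y\varepsilon^{\alpha/2}$, so the supremum is at most $K^23^K\varepsilon^{\alpha/2}$.

Choose $g_0$ whose objective value is at most twice this bound, and set $g=g_0(0)-g_0$. Since $\varphi=\psi(0)-\psi$ and $T_\alpha g_0(0)=g_0(0)$, this at most doubles both terms. $\square$

### B. Warmup: Arbitrary Datasets

The direct approach corrects each combination of features separately.

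**Theorem 1.** *For all $n,k,p$, we have $\mathcal R_1\le Cn^{-p^k/4}$.*

*Proof.* For $j\le k$, take $g_j$ from Lemma 1 with $\alpha=p^j$ and $\varepsilon=n^{-1/2}$. Put
$$\eta=\max_j\|T_{p^j}g_j-\varphi\|_\infty,\qquad B=\max_j\|g_j\|_\infty.$$
Let $j(\mathbf f)$ be the number of distinct features in $\mathbf f=(f_1,\dots,f_k)$, and define
$$\hat\delta=\frac1n\sum_{\mathbf f}I_{g_{j(\mathbf f)}}\big(\widehat P(f_1)\cdots\widehat P(f_k)\big).$$

The entries of each product survive independently with probability $p^{j(\mathbf f)}$. Each user's likelihoods sum to 1. By (1) and (3), the bias is at most $\eta$.

By (2), resampling one row changes $\hat\delta$ by at most $2B/n$, so the variance is at most $B^2/n$. The expected error is at most $\eta+B/\sqrt n\le Cn^{-p^k/4}$. $\square$

This bound tends to zero only if $p^k\log n\to\infty$. Theorem 3 will show that, for fixed $k$, no estimator does better on arbitrary datasets.

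### C. General Quantification: Users with Many Features

For spread users, we avoid looking at combinations of features. Once $k-1$ features of a record are fixed, their only effect is to put a weight on each user. We cannot observe these weights. We can, however, estimate the one-feature problem for all weight vectors at once.

This is possible because a weight vector concentrated on $m$ users takes about $m\log(nd)$ bits to describe, while those users supply about $md$ independently sampled relationships. The next lemma makes this precise. Fix $g$ with $g(0)=0$, and write
$$B=\|g\|_\infty,\qquad \bar g=T_pg,\qquad \eta=\|\bar g-\varphi\|_\infty,\qquad \rho=33B\sqrt{\frac{\log(nd)}d}.$$

**Lemma 2.** *With probability at least $1-1/d$, every $w\in\mathbb R_+^n$ supported on the $d$-spread users satisfies*
$$\Big|\sum_f I_g\big(w\widehat P(f)\big)-\sum_f I_{\bar g}\big(wP(f)\big)\Big|\le\rho\|w\|_1.$$

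*Proof.* Call the difference $Z(w)$. By (3), it is a sum of independent centered variables, one for each feature. By (2), it is $4B$-Lipschitz in the $\ell_1$ norm. By homogeneity, assume $\|w\|_1=1$. Rounding the entries down to multiples of $1/(nd)$ changes $Z(w)$ by at most $4B/d$.

For $j\ge0$, let $\mathcal V_j$ consist of the vectors in $[0,1]^n$ whose entries are such multiples and which are supported on at most $2^j$ spread users. Then
$$|\mathcal V_j|\le\big(n(nd+1)\big)^{2^j}\le(nd)^{3\cdot2^j}.$$
For $v\in\mathcal V_j$, let $v'$ keep the $\lfloor2^{j-1}\rfloor$ largest entries of $v$, with ties broken by index.

By the second bound in (2), the contribution of feature $f$ to $Z(v)-Z(v')$ ranges over an interval of length at most $4B\max_i(v-v')_iP_i(f)$. The squares of these lengths sum to at most
$$16B^2\sum_i(v-v')_i^2\sum_fP_i(f)^2\le16B^2\|v-v'\|_2^2/d.$$
Hoeffding's inequality gives
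$$|Z(v)-Z(v')|\le7B\|v-v'\|_2\sqrt{2^j\log(nd)/d}, \tag{4}$$
except with probability $2(nd)^{-6\cdot2^j}$. By a union bound, (4) holds for all $j$ and all $v\in\mathcal V_j$, except with probability $4(nd)^{-3}\le1/d$.

Let $w_1^*\ge w_2^*\ge\cdots$ be the entries of the rounded $w$. Let $w^{(j)}$ keep its $2^j$ largest entries, and put $w^{(-1)}=0$. Then
$$\sum_{j\ge0}2^{j/2}\|w^{(j)}-w^{(j-1)}\|_2\le w_1^*+\sqrt2\sum_{j\ge0}2^jw^*_{2^j}\le1+2\sqrt2<4.$$
Summing (4) along this chain and adding the rounding error gives
$$|Z(w)|\le28B\sqrt{\log(nd)/d}+4B/d\le\rho.\qquad\square$$

Our estimator searches for a complete dataset that passes all these tests. Real datasets contain users with few features, so we allow a known fraction $\zeta\ge0$ of exceptions.

> **Algorithm 1: Estimation by a surrogate dataset.**
>
> 1. Set $\varepsilon=\min\{1,\ k\sqrt{\log(nd)/d}\}$, and take $g$ from Lemma 1 with $\alpha=p$.
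> 2. Find a dataset $W'$, with totals $s_i'$, and a set $J'$ of at least $(1-\zeta)n$ users such that every $w\ge0$ supported on $J'$ satisfies
> $$\Big|\sum_f I_g\big(w\widehat W(f)\big)-\sum_f I_{\bar g}\big(wW'(f)\big)\Big|\le\rho\sum_iw_is_i'.$$
> 3. Return $\delta(W')$, or 0 if no such pair exists.

The surrogate $W'$ may be wrong about every missing relationship. The next lemma shows that it nevertheless has nearly the right inferability.

**Lemma 3.** *Suppose that $\eta\le1/2$ and $k\rho\le1/10$. Let $P$ and $Q$ be nonnegative matrices on the same set of at most $n$ users, with row sums $1$ and $q_i>0$ respectively. Suppose that, for all $w\ge0$,*
$$\Big|\sum_f I_{\bar g}\big(wP(f)\big)-\sum_f I_{\bar g}\big(wQ(f)\big)\Big|\le\rho\sum_iw_i(1+q_i). \tag{5}$$
*Then, with $P_i'=Q_i/q_i$,*
$$\Big|\sum_{\mathbf f}\mathrm{top}_K\Big(\prod_{l=1}^kP(f_l)\Big)-\sum_{\mathbf f}\mathrm{top}_K\Big(\prod_{l=1}^kP'(f_l)\Big)\Big|\le(3\eta+15k\rho)\,n.$$

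*Proof.* Taking $w$ to be a unit vector in (5) gives $\bar g(1)|1-q_i|\le\rho(1+q_i)$. Since $\bar g(1)\ge1/2$ and $\rho\le1/10$, we obtain $q_i\le3/2$ and $|1-q_i|\le5\rho$. Hence $q_i^l\le2$ for $l\le k$, and $|q_i^k-1|\le10k\rho$.

We replace $P$ by $Q$ one draw at a time. For $0\le l\le k$, let
$$H_l=\sum_{\mathbf f}I_{\bar g}\big(Q(f_1)\cdots Q(f_l)\,P(f_{l+1})\cdots P(f_k)\big).$$
To compare $H_{l-1}$ with $H_l$, fix all features except $f_l$, and apply (5) with $w$ equal to the product of the other $k-1$ columns. Summed over those features, $w_i$ adds up to $q_i^{l-1}$. Thus
$$|H_l-H_{l-1}|\le\rho\sum_iq_i^{l-1}(1+q_i)\le5\rho n.$$

By (1), replacing $I_{\bar g}$ by $\mathrm{top}_K$ changes $H_0$ by at most $\eta n$ and $H_k$ by at most $2\eta n$. Finally, $\mathrm{top}_K$ is 1-Lipschitz in $\ell_1$. Replacing $Q$ by $P'$ therefore costs at most $\sum_i|q_i^k-1|\le10k\rho n$. $\square$

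Each step of this proof undoes the sampling of a single feature. This is why $p$ appears in place of $p^k$. The steps are carried out with $\bar g$, so the bias $\eta$ is paid only at the two ends.

**Theorem 2.** *Suppose that all but a fraction $\zeta$ of the users are $d$-spread. Then Algorithm 1, which does not use the totals, satisfies*
$$\mathbb E\,|\hat\delta-\delta(W)|\le C\left(\frac{k^2\log(nd)}d\right)^{p/4}+2\zeta.$$
*In particular, $\mathcal R_d\le C\big(k^2\log(nd)/d\big)^{p/4}$.*

*Proof.* We may assume that $\varepsilon=k\sqrt{\log(nd)/d}\le1$. Then $k\rho=33\varepsilon B$, and Lemma 1 gives $\eta+k\rho\le C\varepsilon^{p/2}$. The claim is therefore trivial unless $\eta\le1/2$ and $k\rho\le1/10$.

Let $J$ be the set of spread users, and assume the event of Lemma 2. Applying that lemma to the weights $w_is_i$ shows that $(W,J)$ is feasible in Step 2. So the algorithm finds some pair $(W',J')$.

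Put $Q_i=W_i'/s_i$. Apply the tests for both pairs to the weights $w_i/s_i$. The triangle inequality gives (5) on the users in $J\cap J'$, so Lemma 3 applies to those users.

Restoring the other users increases each of the two sums in Lemma 3 by an amount in $[0,2\zeta n]$. Hence
$$|\delta(W')-\delta(W)|\le3\eta+15k\rho+2\zeta.$$
The failure event adds at most $1/d\le2\varepsilon^{p/2}$ to the expected error. $\square$

For example, let $p=1/2$, $d=n$ and $k=\lfloor n^{0.49}\rfloor$. A given combination of $k$ distinct features survives with probability $2^{-k}$, yet the error is polynomially small in $n$.

## IV. Limits of FDI Quantification

All datasets in this section are binary, and within each construction all users have the same number of features. The totals therefore carry no information.

### A. Preliminary

Let $W^0,W^1$ be random datasets of $d$-spread users whose snapshots are at total variation distance $\Delta$. Estimators may be assumed to take values in $[0,1]$, so
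$$2\mathcal R_d\ge\mathbb E\,\delta(W^1)-\mathbb E\,\delta(W^0)-\Delta. \tag{6}$$

We also have, for $n>K$,
$$\mathcal R_d\ge\frac{1-p}{2nd}. \tag{7}$$
To see this, give $K+1$ users the same $d$ features, and give each other user $d$ private features. Replacing one feature of the first user by a private one raises $\delta$ by at least $1/(nd)$. The two snapshots can be coupled to agree with probability $1-p$, which proves (7).

The next two lemmas are versions of the moment-matching method [8], [11].

**Lemma 4.** *Let $r\ge1$ be an integer, $\Lambda\ge4$ and $M=e^{3r/\sqrt\Lambda}$. Each of the following holds for some finitely supported laws $\nu_0,\nu_1$ with the same first $r$ moments.*

1. *Both lie on $\{0\}\cup[1,\Lambda]$, with $\nu_0(0)\ge1/M$ and $\nu_1(0)=0$.*
2. *Both lie on $\{0\}\cup[1,2\Lambda]$ and have mean at most 1, with $\nu_0(0)-\nu_1(0)\ge1/(2M)$.*

*Proof.* Let $1=\lambda_0<\dots<\lambda_r=\Lambda$ be the extremal points of the degree-$r$ Chebyshev polynomial on $[1,\Lambda]$. Let $\ell_j$ be the Lagrange weights at zero, so that $F(0)=\sum_j\ell_jF(\lambda_j)$ for all polynomials $F$ of degree at most $r$. The signs of these weights alternate. Taking $F$ to be the Chebyshev polynomial gives
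$$\sum_j|\ell_j|\le\Big(\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\Big)^r\le M.$$

Write $\mathbf e_x$ for the unit mass at $x$. For the first claim, normalize the positive and negative parts of $\mathbf e_0-\sum_j\ell_j\mathbf e_{\lambda_j}$. Their common mass is at most $M$.

For the second claim, let
$$\sigma=\sum_j\frac{\ell_j}{\lambda_j}\Big(\tfrac12\mathbf e_0+\tfrac12\mathbf e_{2\lambda_j}-\mathbf e_{\lambda_j}\Big).$$
Its moments of orders $0,\dots,r$ vanish. The mass and the first moment of $|\sigma|$ are both at most $2M$. Interpolating the polynomial $\big(1-\prod_j(1-\lambda/\lambda_j)\big)/\lambda$ shows that
$$\sum_j\ell_j/\lambda_j=\sum_j1/\lambda_j\ge1.$$
Thus $\sigma(0)\ge1/2$. Divide the positive and negative parts of $\sigma$ by $M$, and place the remaining mass at zero. $\square$

**Lemma 5.** *Let the laws $\mathsf Q_\theta$, $\theta\in[0,1]$, have densities $D_\theta$ with respect to $\mathsf Q_1$ such that*
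$$\mathbb E_{\mathsf Q_1}[D_\theta D_{\theta'}]=\sum_{j\ge0}a_j(1-\theta)^j(1-\theta')^j,\qquad0\le a_j\le\frac{(r/8)^j}{j!}.$$
*If two laws of $\theta$ have the same first $r$ moments, the resulting mixtures are within total variation distance $e^{-r/2}$.*

*Proof.* The squared $L^2(\mathsf Q_1)$ distance between the mixture densities is
$$\sum_{j>r}a_j\big(\mathbb E_0(1-\theta)^j-\mathbb E_1(1-\theta)^j\big)^2\le\sum_{j>r}(e/8)^j\le e^{-r}.$$
Apply the Cauchy–Schwarz inequality. $\square$

### B. From the Sampling Rate Perspective

An *$m$-table* is a binary dataset whose features form $m$ disjoint groups, called attributes, in which every user has exactly one feature of each attribute.

A snapshot shows many partial rows of a table. We construct tables in which rows with fewer than $h$ surviving attributes are of no use to the estimator.

**Lemma 6.** *Fix $a\ge0$. There are $\alpha_0,c,C>0$, depending on $K$ and $a$, such that the following holds for large $n$. Let $1\le h\le m\le(\log n)^{1/3}$, and suppose that*
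$$\alpha=\Pr(\mathrm{Bin}(m,p)\ge h)\le\alpha_0.$$
*Then there are random $m$-tables $W^0,W^1$ and a number $\Gamma\ge\max\{cn^{-C\alpha},n^{-1/2}\}$ with these properties.*

1. *Their snapshots are within total variation distance $n^{-a-1}$.*
2. *For every $k$, we have $\mathbb E\,\delta(W^1)-\mathbb E\,\delta(W^0)\ge\pi\Gamma-1/n$. Here $\pi$ is the probability that $k$ uniform draws from $[m]$ contain at least $h$ distinct values.*
3. *If $m=1$, two given users have the same feature with probability $O(\log^2n/n)$.*

*Proof.* **Parameters.** For a large constant $C_0=C_0(K)$, set
$$r=\lceil2(a+2)\log n\rceil,\quad \bar\alpha=\max(\alpha,1/r),\quad u=C_0\bar\alpha r,\quad \Lambda=\frac1{32C_0\bar\alpha^2}.$$
Also put $H=2u\Lambda=r/(16\bar\alpha)\le r^2$.

For small $\alpha_0$ and large $n$, we have $\Lambda\ge4$. For large $C_0$, we have $3r/\sqrt\Lambda\le u/4$ and $2^Ke^{-u/2}\le e^{-u/4}/4$. Take $\nu_0,\nu_1$ from the second part of Lemma 4, so that
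$$\nu_0(0)-\nu_1(0)\ge e^{-u/4}/2.$$
Put $\Gamma=e^{-u}/32$. Since $u\le C_0(1+\alpha r)$, it obeys the stated bounds if $\alpha_0$ is small.

Let $A$ be the largest integer with $A\le(n/4u)^{1/h}$ and $A\equiv1\pmod{m!}$. The bound on $m$ ensures that $A\ge2^m\log^{10}n$ and $A^h\ge n/(8u)$ for large $n$.

**Construction.** A *cell* is the vector of values at $1,\dots,m$ of a polynomial of degree less than $h$ over $\mathbb Z_A$. There are $A^h$ cells. Any $h$ coordinates determine a cell, because the Vandermonde determinants are units modulo $A$. For $\iota\in\{0,1\}$, the table $W^\iota$ has three kinds of users.

- For each cell $x$, draw $\lambda_x\sim\nu_\iota$ independently, and create $\mathrm{Poi}(u\lambda_x)$ users with attribute values $x$.
- For each $S\subseteq[m]$ of size $h-1$ and each $y\in\mathbb Z_A^S$, create a *background group* of $\mathrm{Poi}(A/2^m)$ users. They have values $y$ on $S$ and private features elsewhere.
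- If this creates $n'\le n$ users, add $n-n'$ *fillers* with only private features. If $n'>n$, use $n$ fillers instead.

Label the users uniformly at random, and name each private feature after its owner and attribute.

We have $\mathbb En'\le n/2$ and $u\lambda_x\le H$. By Hoeffding's inequality and Poisson tail bounds, the event that $n'>n$, or that some background group has fewer than $K$ users, has probability smaller than every inverse power of $n$. Call this event *exceptional*.

**Property 1.** The *pattern* of a user lists its surviving attributes and their values, with each private feature written as $\star$. Count how many of the $n'$ original users show each pattern, including the empty one. These counts determine $n'$, and the snapshot can be generated from them by a rule that does not depend on $\iota$. Given the $\lambda_x$, the counts are independent Poisson variables.

Change the law of $\lambda_x$ from $\nu_0$ to $\nu_1$ one cell at a time, conditioning on the intensities of all other cells. Write $u\lambda_x=H\theta$, so that $\theta\in[0,1]$. Only the counts of the patterns $x_S$, $S\subseteq[m]$, depend on $\theta$. Their means are
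$$\beta_S(H\theta+b_S),\qquad \beta_S=p^{|S|}(1-p)^{m-|S|},$$
where $b_S\ge0$ does not depend on $\theta$. The background groups ensure that $b_S\ge A/2^m$ whenever $|S|<h$.

By the Poisson identity in the Appendix, $\mathbb E[D_\theta D_{\theta'}]=e^{\tau(1-\theta)(1-\theta')}$, where
$$\tau=\sum_S\frac{\beta_SH^2}{H+b_S}\le\alpha H+\frac{2^mH^2}A\le\frac r8.$$
By Lemma 5, each change costs at most $e^{-r/2}\le n^{-a-2}$. There are at most $n$ cells.

**Property 2.** Let $S$ be the set of attributes that occur in the target record. It is visible, and its law is the same for all users. Given $S$, the optimal accuracy is $\Sigma_S/n$, where $\Sigma_S$ sums $\min(K,\text{class size})$ over the classes of users that agree on $S$.

Outside the exceptional event, $\Sigma_S$ is the sum of three terms:

- the number $n-n'$ of fillers;
- the number of background users with a private feature in $S$;
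- $KA^{|S|}$ if $|S|<h$, and $\sum_x\min(K,\text{size of cell }x)$ if $|S|\ge h$.

The first two terms have the same expectation in both tables, because $\nu_0$ and $\nu_1$ have the same mean. For $|S|\ge h$, the expectation of the third term in $W^1$ exceeds that in $W^0$ by at least
$$A^hK\big(\nu_0(0)-\nu_1(0)-2^Ke^{-u/2}\big)\ge\frac{ne^{-u/4}}{32u}\ge n\Gamma.$$
All terms have second moments $O(n^2)$, so the exceptional event changes their expectations by $o(1)$. Averaging over $S$ proves the claim.

**Property 3.** For $m=1$, the expected number of ordered pairs of users in a common cell is at most $A\,\mathbb E(u\lambda_x)^2\le AuH\le nH$. The labels are uniformly random, and $H=O(\log^2n)$. $\square$

We first apply this lemma to arbitrary datasets.

**Theorem 3.** *The following hold for all sufficiently large $n$.*

1. *For fixed $k$, there is $c_k>0$ such that $\mathcal R_1\ge c_k(1-p)n^{-Cp^k}$ for all $p$.*
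2. *For fixed $p$, there is $C_p$ such that $\mathcal R_1\ge c$ whenever $k\ge C_p\log\log n$.*

*Proof.* We use Lemma 6 with $a=0$.

For the first claim, if $p^k>\alpha_0$, apply (7) with $d=1$. Otherwise take $m=h=k$, so that $\alpha=p^k$ and $\pi=k!/k^k$. Then (6) gives $2\mathcal R_1\ge\pi\Gamma-2/n\ge\pi\Gamma/2$.

For the second claim, take
$$m=\Big\lceil\frac{2\log\log n}{(1-p)^2}\Big\rceil,\qquad h=\Big\lceil\frac{(1+p)m}2\Big\rceil.$$
Hoeffding's inequality gives $\alpha\le1/\log n$, so $\Gamma\ge c$. If $k\ge m\log(4/(1-p))$, the expected fraction of attributes missed by the record is at most $(1-p)/4$. Markov's inequality gives $\pi\ge1/2$, and (6) applies again. $\square$

Together with Theorem 1, this gives the thresholds $p^k\log n\to\infty$ and $k=\Theta(\log\log n)$ stated in Section I. Next we show that spread users do not allow sampling rates below the order $1/\log n$.

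**Theorem 4.** *Fix $a>0$. For large $n$, all $d\le n^a$, and all $k$ and $p$,*
$$\mathcal R_d\ge c(1-p)n^{-Cp},$$
*where $c,C$ depend on $K$ and $a$.*

*Proof.* If $p>\alpha_0$, apply (7). Otherwise take $d$ independent copies of the tables of Lemma 6 with $m=h=1$, and use them as $d$ attributes of the same users. Add $(k-1)d$ features shared by everyone. Each user has $kd$ features, and the two snapshots are within distance $dn^{-a-1}\le1/n$.

Condition on which of the $d$ random attributes occur in the record.

- If none occurs, the accuracy is $K/n$ in both datasets.
- Exactly one occurs with probability at least $(1-1/k)^{k-1}\ge1/e$. The expected accuracy in $W^1$ then exceeds that in $W^0$ by at least $\Gamma-1/n$.
- If at least two occur, Property 3 and independence show that some other user agrees on both with probability $O(\log^4n/n)$. Both expected accuracies are then $1-O(\log^4n/n)$.

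Since $\Gamma\ge n^{-1/2}$, inequality (6) gives $\mathcal R_d\ge\Gamma/6$ for large $n$. $\square$

### C. From the Record Length Perspective

A record of length $k$ can separate two users whose sets of $d$ features differ in about $d/k$ places. Sampling perturbs their observed overlap by about $\sqrt d$. This suggests a limit at $k\approx\sqrt d$. We show that pooling information over all $n$ users does not move this limit by more than logarithmic factors.

**Theorem 5.** *Fix $p_0<1$. Suppose that $n\to\infty$, $p\le p_0$, $d\ge\log^3n$ and $k/\sqrt{d\log^3n}\to\infty$. Then $\mathcal R_d\to1/2$.*

*Proof.* Fix a small $\epsilon>0$, and set
$$L=\lceil K/\epsilon\rceil,\quad r=\lceil4\log n\rceil,\quad \Lambda=(3r/\epsilon)^2,\quad b=\lfloor\epsilon k/\Lambda\rfloor,\quad t=\lfloor r(1-p_0)^Lb/8\rfloor.$$
The assumptions imply that $b\to\infty$, $t/\Lambda\to\infty$ and $t(b-1)/d\to\infty$. Take $\nu_0,\nu_1$ from the first part of Lemma 4, so that $\nu_0(0)\ge1-\epsilon$ and $\nu_1(0)=0$.

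**Construction.** Divide the users into independent clusters of size $L$ on disjoint sets of features. Give each leftover user $t(b-1)$ private features.

A cluster has $t$ blocks of $b$ features, and each of its users has all but one feature of every block. Thus all users are $d$-spread for large $n$. In $W^\iota$, each cluster draws $\lambda\sim\nu_\iota$ and sets $\theta=\lambda/\Lambda$. Independently in each block:

- with probability $\theta$, the $L$ users omit independent uniform features;
- otherwise they all omit the same uniform feature.

**The snapshots are close.** Consider one block, and let $Z_l$ be the set of its features not seen for user $l$. Given the omitted feature $f$, the probability that $Z_l=Z$ is $\mathbf 1[f\in Z]\,p^{b-|Z|}(1-p)^{|Z|-1}$. The density of the common-omission law relative to the independent-omission law is therefore
$$D=\frac{|Z_1\cap\dots\cap Z_L|}{b\prod_l(|Z_l|/b)}.$$

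Under independent omissions, and given their sizes, the sets $Z_l$ are independent and uniform. The numerator is then a sum of indicators with nonpositive covariances, and its mean is the denominator. Since $|Z_l|=1+\mathrm{Bin}(b-1,1-p)$, we get
$$\kappa:=\mathrm{Var}\,D\le\frac1b\Big(\mathbb E\frac b{|Z_1|}\Big)^L\le\frac1{b(1-p)^L}.$$

For a whole cluster,
$$\mathbb E[D_\theta D_{\theta'}]=\big(1+\kappa(1-\theta)(1-\theta')\big)^t,\qquad t\kappa\le r/8.$$
Lemma 5 applies. Summing over clusters, the snapshots are within distance $ne^{-r/2}\le1/n$.

**The inferabilities are far apart.** If $\theta=0$, the users of a cluster are identical, and the accuracy on them is $K/L\le\epsilon$. Hence $\mathbb E\,\delta(W^0)\le2\epsilon+o(1)$.

In $W^1$, every cluster has $\theta\ge1/\Lambda$. Two given users $i,j$ of a cluster omit different features in $\mathrm{Bin}(t,\theta(1-1/b))$ blocks. This number is at least $t/(2\Lambda)$ with probability $1-o(1)$. In that case, each draw from $i$ rules out $j$ with probability at least $1/(2\Lambda b)\ge1/(2\epsilon k)$. A union bound over $j$ gives
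$$\mathbb E\,\delta(W^1)\ge1-Le^{-1/(2\epsilon)}-o(1).$$
Apply (6), and let $\epsilon\to0$. $\square$

**Corollary 1 (Square-root law).** *Fix $a\ge1$ and $\gamma\in(0,1/2)$. Let $n\to\infty$ with $n^{1/a}\le d\le n^a$.*

1. *If $k\le d^{1/2-\gamma}$, then*
$$c(1-p)n^{-Cp}\le\mathcal R_d\le Cn^{-cp},$$
*with constants depending only on $K,a,\gamma$. Thus $\mathcal R_d\to0$ if and only if $p\log n\to\infty$.*
2. *If $k\ge d^{1/2+\gamma}$ and $p$ is bounded away from 1, then $\mathcal R_d\to1/2$.*

*Proof.* In the first case, $k^2\log(nd)/d\le n^{-\gamma/a}$ for large $n$. Apply Theorems 2 and 4. The second case follows from Theorem 5. $\square$

## V. Discussion

### A. Theory versus Practice

The results delimit the evaluation tool proposed in [1]. For spread users and short records, a snapshot determines the accuracy of the best fully informed model. This includes regimes where $kp\to0$, in which a typical record contains no relationship that the snapshot has retained. Estimating inferability is thus possible from data that cover almost none of the attacker's knowledge.

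In the regimes covered by the lower bounds, datasets with nearly indistinguishable snapshots have different inferabilities. A reliable extrapolation there needs further assumptions about the data.

Our results concern statistical possibility, and we report no experiments. The constants are not optimized, and those of the upper bounds grow exponentially with $K$. We assume that sampling is independent with a known rate, and that a retained relationship keeps its weight.

### B. Future Work

Three questions remain open. First, Step 2 of Algorithm 1 quantifies over all weight vectors, and we do not know whether Theorem 2 can be attained in polynomial time. Second, for fixed $k$, the critical rate falls from order $(\log n)^{-1/k}$ at $d=1$ to order $1/\log n$ at polynomial $d$. We have not determined it in between. Third, for fixed $p$ and polynomial $d$, a factor of order $\log^2n$ separates the thresholds for $k$ in Theorems 2 and 5.

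## VI. Related Work

*Quantifying Inferability.* Ji et al. [1] and Narayanan and Shmatikov [2] gave conditions under which particular attacks succeed. De Montjoye et al. [3] measured uniqueness from a few known points. Carey et al. [6] expressed the optimal accuracy in terms of the users' distributions, and also treated attackers who hold a prior over those distributions. We ask when the optimal accuracy can be recovered from a sample without a prior.

*Extrapolating Re-identification Risk.* Kondor et al. [4] extrapolated matching success to longer observation periods with a fitted curve. Rocher et al. [5] used generative models to estimate uniqueness from samples of individuals. Camerlenghi et al. [13] proved a logarithmic limit for estimating disclosure risk when whole records are sampled. In our setting, every record is incomplete.

*Estimating the Unseen.* With one feature per user and $K=1$, our problem is the distinct elements problem. Its threshold $p\asymp1/\log n$ and its rates are known from work on unseen species and support size [7]–[12]. Theorem 1 extends those estimators directly. Jiao et al. [16] showed that the optimal error in binary classification is easier to estimate than to attain. Lemma 1 follows [14], [15], and Lemmas 4 and 5 follow [11]. Replacing one factor at a time, as in Lemma 3, is classical in the comparison of product experiments [17].

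**Remark.** Correcting each combination of features separately by these methods gives the condition $p^k\log n\to\infty$ of Theorem 1. To our knowledge, Theorem 2 is the first distribution-free estimate of inferability that avoids this exponential dependence on $k$. The reduction to uniform estimation over user weights, and the square-root threshold, also appear to be new.

## VII. Conclusion

We studied when an independent sample of user–feature relationships determines the Top-$K$ inferability of the complete data, for fixed $K$. At a fixed sampling rate below 1, arbitrary datasets with known totals permit consistent estimation only for records of length $O(\log\log n)$. If every user is $d$-spread with $d=n^{\Theta(1)}$, the limit rises to $d^{1/2+o(1)}$. Polynomially below that limit, the critical sampling rate is of order $1/\log n$, regardless of the record length.

## Appendix: Standard Bounds

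1. (Hoeffding.) If $X$ is a sum of independent variables ranging over intervals of lengths $c_j$, then $\Pr(X-\mathbb EX>x)\le\exp(-2x^2/\sum_jc_j^2)$.
2. (Bounded differences.) If changing the $j$th of several independent inputs changes $X$ by at most $c_j$, then $\mathrm{Var}\,X\le\frac14\sum_jc_j^2$.
3. If $D_x$ is the density of $\mathrm{Poi}(x)$ relative to $\mathrm{Poi}(z)$, then $\mathbb E_{\mathrm{Poi}(z)}[D_xD_y]=e^{(x-z)(y-z)/z}$.
4. We have $\Pr(\mathrm{Poi}(u)<K)\le2^Ke^{-u/2}$ and $\mathbb E[1/(1+\mathrm{Bin}(b-1,q))]\le1/(bq)$.
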